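# Error Feedback Makes Approximation Error Local: Adapting the Ensemble Size with Vanishing Bias and Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Q-learning counters overestimation by taking a minimum over several critics, and Wang, Lin and Zhang proposed to adapt the number of critics from Monte Carlo error feedback. We show what such feedback can guarantee when the approximation errors are arbitrarily correlated, heterogeneous and time-varying. Given any finite class of state-dependent ensemble sizes, our controller earns the value predicted by the best member that does not overestimate, up to regret of order √T. The regret is logarithmic in the size of the class and need not depend on the numbers of states and actions. A variant also drives the average bias to zero. For every class the bound is optimal up to logarithmic and horizon factors, whereas tuning from returns alone can take exponentially longer. The method extends to general function approximation under coverability. Given a class of error bars of which an unknown one is valid, the learner pays for approximation error only along the comparator policy, with coefficient 4. In particular, model realizability or Bellman completeness is needed only on an unknown region, from a given class, that contains the optimal trajectories.

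## 1 Introduction

Q-learning with function approximation tends to overestimate, because the maximum in its target selects positive errors [2]. Maxmin Q-learning [3] and REDQ [4] respond by taking the minimum of $M$ critics. Too small an $M$ lets the policy exploit the errors, and too large an $M$ hides good actions. Since the errors change during training, Wang, Lin and Zhang [1] proposed AdaEQ, which compares the critics with Monte Carlo returns and uses the discrepancy to adjust $M$.

Their analysis bounds the one-step bias of a given size under independent uniform errors. It does not show that the feedback loop reduces the bias or improves the policy, and they leave correlated errors and the choice of the controller's tolerance open. This leads to the question: *with no model of the approximation errors, can error feedback find the right amount of pessimism, at each state and time, and turn it into return?*

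We show that it can. The starting point is that an overestimate observed at some state with size $M$ is evidence against every rule that uses at most $M$ critics there. We charge the observed error to all those rules, divided by their total probability. The average charge then reproduces the measured bias, while a rule that never overestimates pays nothing in expectation. We call this *rank-weighted error feedback*.

The resulting controller competes with every such rule in a given class (Theorem 1). It extends to approximators with unknown error bars (Theorem 2) and to model-free learning (Theorem 3), where errors away from the comparator's trajectories may be arbitrarily large. An explicit tolerance controls bias and return together (Theorem 4). Lower bounds show that the rate is nearly optimal, that returns alone are exponentially weaker feedback, and that a natural stronger benchmark is unattainable (Theorem 5).

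**Related Work.** Besides AdaEQ, several methods adapt pessimism from measured errors [5, 6, 7] or from returns [8]. To our knowledge, no regret guarantee was known for the error-driven methods. Offline pessimism pays only for errors along the comparator, but it must be given a valid error bar [9]. Here the valid error bar is unknown.

In online learning, OLIVE competes with the best function whose average Bellman errors vanish, under low Bellman rank [10]. Xie et al. [11] showed that coverability suffices under Bellman completeness. Amortila, Cao and Krishnamurthy [12] allowed a uniformly small completeness error without amplifying it. Theorem 3 replaces the uniform error by the error along one policy, at a slower rate, and uses their coverability argument and disagreement tests. Policy-cover methods [13, 14] also measure error under the comparator. They use linear features and assume that their own regression fits transfer to the comparator.

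Competing with the promises of hypotheses, while not overestimating, was studied by Oesterheld, Demski and Conitzer [15]. Appel and Kosoy [16] compete with the guaranteed value of a set-valued model, and the betting step in Theorem 2 follows the idea of their estimator. We also use exponential weights with a confidence bonus [17], importance weights for one-sided feedback [18], implicit exploration [19], and the counting argument of the sampling lemma [20]. The new step is to apply rank weights separately to each Bellman residual of a trajectory. This requires neither density ratios nor a hypothesis that is correct everywhere.

## 2 Impact of Ensemble Size on Bias and Return

### 2.1 Ensemble Q-learning with Size Rules

There are $T$ episodes of length $H$, with finite state and action spaces of any size. Write $z=(h,s,a)$. Before each episode, the environment chooses an MDP and a start state $s_1$, possibly depending on the past, and reveals $s_1$. Rewards are nonnegative and sum to at most 1 along any path from any $z$. Let $J_t(\pi)$ be the expected return of policy $\pi$ in episode $t$. For $V$ with values in $[0,1]$, let

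$$\mathcal TV(z)=\mathbf E[r+V(h+1,s')\mid z]\in[0,2].$$

We often omit the episode index.

**The ensemble.** Critic $i\in\{1,\dots,N\}$ is a fitting procedure. Given the next-step values $V(h+1,\cdot)$, it returns an estimate $F^iV(z)\in[0,2]$ of $\mathcal TV(z)$. The critics may be retrained in any way between episodes. We assume nothing about their errors.

A *size rule* $q$ announces, before each episode, a size $q(z)\in\{1,\dots,N\}$ for every $z$. With $[\cdot]$ denoting clipping to $[0,1]$, it defines

$$Q^q(z)=\Big[\min_{i\le q(z)}F^iV^q(z)\Big],\qquad V^q(h,s)=\max_aQ^q(h,s,a),\qquad V^q(H+1,\cdot)=0. \tag{1}$$

Its greedy policy is $\pi^q$, and its prediction is $v_t(q)=V^q(1,s_1)$.

The learner has a finite class $\mathcal P$ of rules. It chooses $p_t\in\mathcal P$, runs $\pi^{p_t}$, and obtains the return $G_t$. The *measured bias* is $b_t=v_t(p_t)-G_t$. The overestimation and underestimation of $q$ at $z$ are

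$$o_t(q,z)=\max_{p\in\mathcal P}\Big(\big[\min_{i\le q(z)}F^iV^p(z)\big]-\mathcal TV^p(z)\Big)_+,\qquad u_t(q,z)=\Big(\mathcal TV^q(z)-\min_{i\le q(z)}F^iV^q(z)\Big)_+ .$$

We call $q$ *safe* if $o_t(q,z)=0$ for all $t$ and $z$. The learner is not told which rules are safe.

**Complexity.** Call $\ell(q,z)=q(z)$ the *level* of $q$ at $z$. For a nonempty set $C$ of triples, its *breadth* $\beta(C)$ is the largest $k$ for which there are $q_1,\dots,q_k\in\mathcal P$ and $z_1,\dots,z_k\in C$ with

$$\ell(q_i,z_i)<\ell(q_j,z_i)\quad\text{for all }j\ne i.$$

If every rule is constant on $C$, then $\beta(C)=1$.

Let $\nu^p(z)$ be the probability that $\pi^p$ visits $z$, and let $\nu(C)=\max_p\sum_{z\in C}\nu^p(z)$. Let $D$ be a known number such that, in each episode, the triples have a partition $\mathcal C_t$, determined before $p_t$ is drawn, with

$$\sum_{C\in\mathcal C_t}\beta(C)\,\nu(C)\le D. \tag{2}$$

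Necessarily $D\ge H$. The learner need not know the partition. Two choices are always available.

- A single cell gives $D=H\beta$, where $\beta$ bounds the breadth of the whole class. This holds in every MDP.
- Singleton cells give $D=HC_{\rm cov}$, where $C_{\rm cov}$ bounds the coverability coefficient $\max_h\sum_{s,a}\max_\pi\nu^\pi(h,s,a)$ of [11]. This holds for every class.

### 2.2 An Illustrative Example

Take $H=1$ and two actions. Critic 1 predicts $(1,\tfrac12)$ and critic 2 predicts $(0,\tfrac12)$. The second action pays $\tfrac12$, so size 2 always shows zero error.

(I) If the first action pays 1, size 1 is safe. A controller that is content with zero error can stay at size 2 and lose $\tfrac12$ per episode.

(II) If the first action pays 0, consider a controller that lowers the size after a small error and raises it after a large one. It alternates forever and loses $\tfrac14$ per episode.

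A controller must therefore favor high predictions and also remember past errors.

(III) State-dependent sizes add a further difficulty. Suppose an episode has Bellman residual $+0.5$ at a step where 1% of the rules use at most the played size, and $-0.1$ at a step where all of them do. Charging each residual to the rules it implicates gives an average charge of $-0.095$, although the bias is $+0.4$. Dividing each residual by the fraction of implicated rules restores $+0.4$. We will bound the cost of this division in terms of $D$.

## 3 Rank-Weighted Error Feedback

### 3.1 Upper Bounds and Lower Bounds on Regret and Bias

The controller is Algorithm 1 in Section 3.2. Fix $\alpha\in(0,1)$ and set

$$\Lambda=\ln\frac{7T|\mathcal P|}{\alpha},\qquad L=\ln(3DT),\qquad \rho=\sqrt{\frac{H\Lambda}{DLT}},\qquad R=251\sqrt{HDLT\Lambda}. \tag{3}$$

We assume $T\ge\Lambda$, since otherwise $R>T$ and the bounds are trivial. Then $\rho\le1$. Also $\ln(1+1/\rho)\le L$, because $1/\rho\le\sqrt{DLT}\le\sqrt3\,DT$.

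**The case with a common ensemble.** Let $O_t(q)=\sum_{C\in\mathcal C_t}\beta(C)\nu(C)\max_{z\in C}o_t(q,z)$, which vanishes for safe rules.

**Theorem 1.** *With probability at least $1-\alpha$, Algorithm 1 satisfies, for every $q\in\mathcal P$,*

$$\sum_{t=1}^T\big(v_t(q)-G_t\big)\le R+2L\sum_{t=1}^TO_t(q).$$

*In particular, for every safe $q$ and all policies $\pi_1,\dots,\pi_T$,*

$$\sum_{t=1}^T\big(J_t(\pi_t)-G_t\big)\le\sum_{t=1}^T\mathbf E^{\pi_t}\sum_{h=1}^Hu_t(q,z_h)+R.$$

The benchmark uses the critics trained during the learner's own run. The first bound also covers rules that overestimate rarely or slightly.

**The general case with heterogeneous approximators.** Now let each candidate $q\in\mathcal P$ announce its own procedure $F^q$ and an error bar $\tau^q(z)\ge0$. The procedure could be one critic, a combination of critics, or the Bellman operator of a model. Replace the first formula of (1) by

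$$Q^q(z)=\big[F^qV^q(z)-3\tau^q(z)\big],$$

and use the levels $\ell(q,z)=\tau^q(z)$. Call $q$ *valid* if $|F^qV^p(z)-\mathcal TV^p(z)|\le\tau^q(z)$ for all $p\in\mathcal P$, all $z$ and all episodes.

**Theorem 2.** *Suppose (2) holds with singleton cells. With probability at least $1-\alpha$, Algorithm 1 satisfies $\sum_t(v_t(q)-G_t)\le R$ for every valid $q$. Consequently, for all policies $\pi_1,\dots,\pi_T$,*

$$\sum_{t=1}^T\big(J_t(\pi_t)-G_t\big)\le4\sum_{t=1}^T\mathbf E^{\pi_t}\sum_{h=1}^H\tau^q_t(z_h)+R.$$

The error bar is averaged along the comparator only, and its coefficient does not involve $D$.

**The case with a class of Q-functions.** Fix the MDP and the start state. Let $\mathcal G\ni0$ be a finite class of functions $(s,a)\mapsto[0,2]$, and let $\mathcal E$ be a finite class of error bars. For $f=(f_1,\dots,f_H)\in\mathcal G^H$ and $\tau\in\mathcal E$, put $Q^{f,\tau}=[f-3\tau]$, with greedy value $V^{f,\tau}$.

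Call $\tau^*\in\mathcal E$ *complete* if for all $f,\tau,h$ there is $f'\in\mathcal G$ with $|f'-\mathcal TV^{f,\tau}|\le\tau^*$ at every triple of step $h$. The case $\tau^*=0$ is Bellman completeness for these targets. Wherever $\tau^*=2$, nothing is required.

**Theorem 3.** *Let $D=HC_{\rm cov}$, $\Lambda'=\ln(9HT|\mathcal G|^3|\mathcal E|^2/\alpha)$ and $T\ge\max(D,\Lambda')$. There is a model-free version of Algorithm 1 such that, with probability at least $1-\alpha$, for every complete $\tau^*$ and every policy $\pi$,*

$$\sum_{t=1}^T\big(J(\pi)-G_t\big)\le4T\,\mathbf E^\pi\sum_{h=1}^H\tau^*(z_h)+O\big((H\Lambda')^{1/4}(DLT)^{3/4}\big).$$

**Determination of the tolerance.** A high return does not by itself imply a small bias. Algorithm 2 adds a tolerance $c$ on the accumulated bias. Let $\hat q_t$ be a candidate with the largest prediction in episode $t$.

**Theorem 4.** *In the setting of Theorem 1 or Theorem 2, run Algorithm 2 with $c=8R$. With probability at least $1-\alpha$, if $q$ is safe (respectively, valid), then for all $n\le T$,*

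$$\sum_{t\le n}\big(v_t(q)-G_t\big)\le33R,$$

$$-R-\sum_{t\le n}\big(J_t(\pi^{\hat q_t})-v_t(\hat q_t)\big)_+\ \le\ \sum_{t\le n}b_t\ \le\ 10R\log_2(2T).$$

Suppose that some rule is safe and that the most optimistic rule does not underestimate its own return. This is the situation that motivates adapting the size. The average signed bias is then $\tilde O(T^{-1/2})$, and the return guarantee is kept up to a constant.

**Lower bounds.** Let each triple carry a known feature from a finite set $\mathcal X$. Let $\mathcal P$ be any set of at least two functions $\mathcal X\to\{1,\dots,N\}$. Let $\beta$ be its breadth on $\mathcal X$, and let $W$ be the largest number of rules that are pairwise incomparable in the pointwise order.

**Theorem 5.** *The following hold with an MDP and critics that do not change over time.*

*(a) Let $T\ge\beta$. For every learner there is an instance with $H=1$ and a safe $q$ such that $\mathbf E\sum_t(v_t(q)-G_t)\ge\sqrt{\beta T}/32$.*

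*(b) Let $T\le W/2$. For every learner that knows the critics but observes only returns, there is an instance with $H=|\mathcal X|+1$ and a safe $q$ such that $\mathbf E\sum_t(v_t(q)-G_t)\ge T/2$.*

*(c) Let $T\le W/2$. For every learner there is an instance with $H=|\mathcal X|+1$ and a safe $q$ such that $\mathbf E\sum_t(J(\pi^q)-G_t)\ge T/4$.*

By (a) and Theorem 1, breadth determines the worst-case regret of every class, up to logarithmic and horizon factors.

For $\mathcal P=\{1,2\}^{\mathcal X}$ with $|\mathcal X|=n$, we have $W\ge\binom n{\lfloor n/2\rfloor}$. We also have $\beta\le n$, since the witnesses in the definition of breadth have distinct features. Error feedback therefore has regret $\tilde O(n^2\sqrt T)$, while by (b) return-based tuning has linear regret for exponentially many episodes. Part (c) shows that the prediction $v_t(q)$ in Theorem 1 cannot be replaced by the true return of $\pi^q$.

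### 3.2 Implementation

**Characterization of the error.** On a trajectory of $\pi^p$, the Monte Carlo error at step $h$ is $Q^p(z_h)-\sum_{k\ge h}r_k$. Its successive differences are the residuals

$$\delta_h=Q^p(z_h)-r_h-V^p(h+1,s_{h+1}),\qquad \sum_h\delta_h=b_t .$$

**Disagreement between approximators.** The update below contains a *disagreement* $d$ and a *bet* $g$. For size rules, both are zero. For heterogeneous approximators, fix $z$ and the current distribution $P_t$ on $\mathcal P$. For $\theta\in\mathbb R^{\mathcal P}$ put

$$\Delta_q(\theta)=\Big(\max_p|\theta_p-F^qV^p(z)|-\tau^q(z)\Big)_+ .$$

Let $\hat\theta$ minimize the convex function $\sum_qP_t(q)\Delta_q(\theta)^2$ over $[0,2]^{\mathcal P}$. Each $\Delta_q$ is nonnegative, convex and 1-Lipschitz in the sup norm. The optimality condition therefore gives subgradients $\zeta_q\in\partial\Delta_q(\hat\theta)$ with $\|\zeta_q\|_1\le1$ and

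$$\sum_qP_t(q)\Delta_q(\hat\theta)\langle\zeta_q,y-\hat\theta\rangle\ge0\qquad\text{for all }y\in[0,2]^{\mathcal P}.$$

After observing $(r,s')$ from $z$, set $y_p=r+V^p(h+1,s')$ and

$$d(q,z)=\Delta_q(\hat\theta),\qquad g(q)=d(q,z)\langle\zeta_q,\hat\theta-y\rangle .$$

Write $d_h(q)$ and $g_h(q)$ for these quantities at step $h$. In both settings,

$$0\le d_h(q)\le2,\qquad |g_h(q)|\le2d_h(q),\qquad \sum_qP_t(q)g_h(q)\le0. \tag{4}$$

**Algorithm 1 (Rank-weighted error feedback).** Let $\eta=1/(108H)$ and let $P_1$ be uniform. The gains $\lambda_t,\mu_t\in[0,1]$ equal 1 unless stated otherwise. In episode $t$:

1. Compute $Q^q$ and $v_t(q)$ for all $q\in\mathcal P$.
2. Draw $p=p_t\sim P_t$, run $\pi^p$, and record $\delta_1,\dots,\delta_H$.
3. For each $h$, compute
$$\omega_h=P_t\{q:\ell(q,z_h)\le\ell(p,z_h)\},\qquad \kappa_h(q)=\frac{\rho\,\mathbf 1\{\ell(q,z_h)\le\ell(p,z_h)\}}{\omega_h+\rho}.$$
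4. Set $P_{t+1}(q)\propto P_t(q)e^{\eta x_t(q)}$, where
$$x_t(q)=\rho\lambda_tv_t(q)+\sum_h\Big(2\kappa_h(q)^2-\mu_t\kappa_h(q)\big(\delta_h-d_h(p)\big)+g_h(q)-\tfrac12d_h(q)^2\Big).$$

**Algorithm 2 (Feedback with tolerance $c$).** Start at stage $k=0$ with $S=0$. In episode $t$:

1. If $\sum_{s<t}b_s<0$, play $\hat q_t$ and leave $P_t$, $S$ and $k$ unchanged. Call this episode a *probe*.
2. Otherwise run one episode of Algorithm 1 with $\lambda_t=2^{-k}$ and $\mu_t=S/c$, and set $S\leftarrow(S+b_t)_+$. If now $S>c$, increase $k$ by one, set $S=0$, and reset the distribution to uniform.

## 4 Consequences

We apply the bounds to three settings. Here $\tilde O$ hides logarithms of $T$, $N$, $D$ and $1/\alpha$.

**A time-varying ensemble size.** In the setting of [1], one size is used at all states. Let $\mathcal P$ contain all size sequences with at most $k$ changes. Then $\beta=1$ and $|\mathcal P|\le(NT)^{k+1}$, so the regret is $\tilde O(H\sqrt{(k+1)T})$ in every MDP. Only $N$ backward passes are needed per episode, because $Q^q$ depends only on the current size.

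**State-dependent sizes with many actions.** Let the rules be arbitrary functions of $(h,s)$, and let each transition matrix have rank at most $r$. Use one cell for each $(h,s)$, so every cell has breadth 1. At each step the state distributions of the policies $\pi^p$ span at most $r$ dimensions. Choose among them a basis of maximal volume. By Cramer's rule, every other one has coefficients in $[-1,1]$, and so is bounded pointwise by the sum of the basis. Hence $D=Hr$ is admissible, and the regret is $\tilde O(H\sqrt{rT\ln|\mathcal P|})$ for any number of actions.

**Models that are right only locally.** Let $\mathcal M$ be a class of models and $\mathcal U$ a class of regions. Suppose some model is exact on some region that an optimal policy never leaves. Elsewhere, every model may be wrong. Use the error bars that equal 0 on a region and 2 off it. Theorem 2 gives regret $\tilde O\big(H\sqrt{C_{\rm cov}T\ln(|\mathcal M||\mathcal U|)}\big)$ against the optimal policy.

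If instead some model has an unknown uniform backup error $\varepsilon$, use constant error bars on a grid of mesh $1/T$. The regret is then at most $4H\varepsilon T+4H+R$.

## 5 Conclusion

Error feedback can select an ensemble size for each state and time without a model of the approximation errors. It controls the bias and the return together, and it can be exponentially more efficient than tuning from returns. It also confines the cost of approximation error to the trajectories of the comparator.

These guarantees are statistical, and they concern our controller rather than the update rule of AdaEQ. For large classes, efficient implementation remains open. We do not know the optimal dependence on $H$, whether the coefficient 4 can be lowered, or whether Theorem 3 holds at rate $\sqrt T$.

# Appendix

## A Proofs

### A.1 The Proof of Theorem 1

We begin with standard concentration bounds.

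**Lemma 1.** *Let $(\xi_j)$ be adapted, with conditional means $\bar\xi_j$. For a fixed starting index, each of the following holds for all end indices simultaneously, with probability at least $1-e^{-\Lambda}$.*

*(i) If $\xi_j$ lies in a predictable interval of length $l_j$, then for fixed $\theta>0$, $\ \sum(\bar\xi_j-\xi_j)\le\frac\theta8\sum l_j^2+\Lambda/\theta$. For at most $T$ terms with $l_j\le1$, a suitable $\theta$ gives the bound $\sqrt{T\Lambda/2}$.*

*(ii) If $\xi_j\in[0,m]$, then $\sum\xi_j\le2\sum\bar\xi_j+m\Lambda$.*

*(iii) If $\xi_j\in[0,m]$, then $\sum\bar\xi_j\le2\sum\xi_j+2m\Lambda$.*

*Proof.* Apply Ville's inequality to the exponential supermartingales given by Hoeffding's lemma, by $\mathbf Ee^{\xi/m}\le e^{2\bar\xi/m}$, and by $\mathbf Ee^{-\xi/m}\le e^{-\bar\xi/(2m)}$. ∎

The next lemma bounds the cost of dividing by a rank.

**Lemma 2.** *Let $P$ be a distribution on $\mathcal P$, and let $\omega_C(p)=\min_{z\in C}P\{q:\ell(q,z)\le\ell(p,z)\}$. Then*

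$$\mathbf E_{p\sim P}\frac1{\omega_C(p)+\rho}\le\beta(C)\ln(1+1/\rho).$$

*Proof.* Draw $p_1,\dots,p_k$ independently from $P$. Call $i$ *exposed* if some $z\in C$ satisfies $\ell(p_i,z)<\ell(p_j,z)$ for all $j\ne i$. At most $\beta(C)$ indices are exposed. By symmetry, index 1 is exposed with probability at most $\beta(C)/k$.

Given $p_1$, consider a triple attaining $\omega_C(p_1)$. It exposes index 1 with probability $(1-\omega_C(p_1))^{k-1}$. Hence $\mathbf E(1-\omega_C)^{k-1}\le\beta(C)/k$, and

$$\mathbf E\frac1{\omega_C+\rho}=\sum_{k\ge1}\frac{\mathbf E(1-\omega_C)^{k-1}}{(1+\rho)^k}\le\beta(C)\sum_{k\ge1}\frac1{k(1+\rho)^k}=\beta(C)\ln(1+1/\rho).\qquad∎$$

We now prove the main inequality. Let $\mathbf E_t$ condition on everything determined before $p_t$ is drawn. Let $\mathbf E_{t,h}$ condition also on $p_t$ and on the trajectory up to $z_h$. Define the *excess charge*

$$e_{t,h}(q)=\kappa_h(q)\big(\mathbf E_{t,h}\delta_h-d_h(p_t)-d_h(q)\big)_+ .$$

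We allow the gains, the skipping of episodes and resets to the uniform distribution to depend on the past. A *run* is the set of unskipped episodes from the start, or from a reset, up to any time before the next reset.

**Lemma 3.** *Let the functions $Q^q$, with values in $[0,1]$, and the levels be chosen in any way before each draw. Assume (2) and (4), and assume that either $d\equiv0$ or the cells are singletons. Let $\Lambda\ge\ln|\mathcal P|$, $\rho\le1$ and $\ln(1+1/\rho)\le L$. With probability at least $1-5T|\mathcal P|e^{-\Lambda}$, the following holds for every run $I$ and every $q$ satisfying $\mathbf E_{t,h}\,g_h(q)\ge d_h(q)^2$ throughout $I$:*

$$\sum_{t\in I}\Big(\lambda_t\big(v_t(q)-v_t(p_t)\big)+\mu_tb_t\Big)\le\frac{226H\Lambda+\sum_{t\in I}\sum_he_{t,h}(q)}{\rho}+23\rho DLT+\sqrt{T\Lambda/2}. \tag{5}$$

*Proof.* We apply Lemma 1 at most $|\mathcal P|+4$ times for each of the $T$ possible starting episodes, with zero terms in skipped episodes. This gives the stated probability. Sums over $t$ are over $I$. Put $\delta'_h=\delta_h-d_h(p_t)$, so that $|\delta'_h|\le4$.

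*Step 1: the score of $q$.* Abbreviate $\kappa=\kappa_h(q)$, $d=d_h(q)$ and $e=e_{t,h}(q)$. Let $\xi=g_h(q)-\mu_t\kappa\delta_h'$. Under $\mathbf E_{t,h}$, the variable $\xi$ lies in an interval of length $2\kappa+4d$. If $q$ satisfies the hypothesis, its mean is at least $d^2-\kappa d-e$.

Apply Lemma 1(i) with $\theta=\eta$. Since $\frac\eta8(2\kappa+4d)^2\le\kappa^2+d^2/4$,

$$\sum_{t,h}\big(\xi+2\kappa^2-\tfrac12d^2\big)\ge\sum_{t,h}\big((\kappa-d/2)^2-e\big)-\Lambda/\eta .$$

Therefore

$$\sum_tx_t(q)\ge\rho\sum_t\lambda_tv_t(q)-\sum_{t,h}e_{t,h}(q)-108H\Lambda. \tag{6}$$

*Step 2: the average score.* Let $\langle\cdot\rangle$ denote the average over $q\sim P_t$ with the trajectory fixed. Put

$$X_t=\sum_h\frac1{\omega_h+\rho},\qquad Y_t=\sum_hd_h(p_t),\qquad Z_t=\sum_h\langle d_h^2\rangle .$$

By (4) and $\kappa_h\le1$, every candidate satisfies $|x_t|\le\rho+\sum_h(6\kappa_h+3d_h)\le13H$. Thus $|\eta x_t|\le1$. By Cauchy–Schwarz,

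$$\eta x_t^2\le\eta\Big(3\rho^2+108H\sum_h\kappa_h^2+27H\sum_hd_h^2\Big)\le\rho^2+\sum_h\kappa_h^2+\tfrac14\sum_hd_h^2 .$$

The definition of the rank weights gives

$$\langle\kappa_h\rangle=\rho-\frac{\rho^2}{\omega_h+\rho},\qquad\langle\kappa_h^2\rangle\le\frac{\rho^2}{\omega_h+\rho}.$$

Now use $e^x\le1+x+x^2$ for $|x|\le1$, together with $\langle g_h\rangle\le0$ and $\sum_h\delta_h'=b_t-Y_t$. We obtain

$$\frac1\eta\ln\langle e^{\eta x_t}\rangle\le\langle x_t\rangle+\eta\langle x_t^2\rangle\le\rho\big(\lambda_t\langle v_t\rangle-\mu_tb_t\big)+7\rho^2X_t+\rho^2+\rho Y_t-\tfrac14Z_t. \tag{7}$$

*Step 3: the remainder terms.* By Lemma 2 and (2),

$$\mathbf E_tX_t\le\sum_C\nu(C)\,\mathbf E_{p\sim P_t}\frac1{\omega_C(p)+\rho}\le DL .$$

Since $X_t\le H/\rho$, Lemma 1(ii) gives

$$7\rho^2\sum_tX_t\le14\rho^2DLT+7H\Lambda. \tag{8}$$

If $d\equiv0$, then $Y_t=Z_t=0$. Otherwise the cells are singletons. Let $\bar\nu(z)=\sum_pP_t(p)\nu^p(z)$, and omit triples with $\bar\nu(z)=0$. The function $d(\cdot,\cdot)$ is fixed before the draw, so Cauchy–Schwarz gives

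$$\mathbf E_tY_t=\sum_{z,p}P_t(p)\nu^p(z)d(p,z)\le\Big(\sum_{z,p}P_t(p)\frac{\nu^p(z)^2}{\bar\nu(z)}\Big)^{1/2}(\mathbf E_tZ_t)^{1/2}\le\sqrt{D\,\mathbf E_tZ_t}.$$

We have $Y_t\le2H$ and $Z_t\le4H$. Lemma 1(ii) and (iii) therefore yield

$$\sum_t\big(\rho Y_t-\tfrac14Z_t\big)\le\sum_t\Big(2\rho\sqrt{D\,\mathbf E_tZ_t}-\tfrac18\mathbf E_tZ_t\Big)+3H\Lambda\le8\rho^2DT+3H\Lambda. \tag{9}$$

*Step 4: conclusion.* A run starts from the uniform distribution, and the probability of $q$ never exceeds 1. Hence

$$\sum_tx_t(q)\le\frac{\ln|\mathcal P|}\eta+\sum_t\frac1\eta\ln\langle e^{\eta x_t}\rangle .$$

Combining this with (6)–(9) gives

$$\rho\sum_t\Big(\lambda_t\big(v_t(q)-\langle v_t\rangle\big)+\mu_tb_t\Big)\le226H\Lambda+\sum_{t,h}e_{t,h}(q)+23\rho^2DLT .$$

Finally, $\sum_t\lambda_t(\langle v_t\rangle-v_t(p_t))\le\sqrt{T\Lambda/2}$ by Lemma 1(i). ∎

The last lemma is the usual pessimism argument [9].

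**Lemma 4.** *Let $Q=[y]$ have greedy value $V$, and suppose $y\ge\mathcal TV-u$ with $u\ge0$. Then $V(1,s_1)\ge J(\pi)-\mathbf E^\pi\sum_hu(z_h)$ for every $\pi$.*

*Proof.* Let $\tilde Q$ be the optimal action value for the rewards $r-u$, so that $\tilde Q\le1$. If $Q\ge\tilde Q$ at step $h+1$, then $y\ge\tilde Q$ at step $h$, and clipping preserves this inequality. Backward induction gives $Q\ge\tilde Q$, which implies the claim. ∎

*Proof of Theorem 1.* Here $d=g=0$. If $\kappa_h(q)>0$, then $q(z_h)\le p_t(z_h)$. A minimum over more critics is no larger, so $\mathbf E_{t,h}\delta_h\le o_t(q,z_h)$. Thus

$$e_{t,h}(q)\le\frac{\rho\,o_t(q,z_h)}{\omega_h+\rho}\le1 .$$

Lemma 2 gives $\mathbf E_t\sum_he_{t,h}(q)\le\rho LO_t(q)$. By Lemma 1(ii) and a union bound over $q$,

$$\sum_{t,h}e_{t,h}(q)\le2\rho L\sum_tO_t(q)+H\Lambda .$$

With $\lambda_t=\mu_t=1$, the left side of (5) is $\sum_t(v_t(q)-G_t)$. Substituting (3) proves the first claim, with failure probability at most $6\alpha/7$. The second claim follows from Lemma 4. ∎

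### A.2 The Proof of Theorem 2

Let $q$ be valid, and fix a visited triple $z$. The mean $\theta^*$ of $y$ has coordinates $\mathcal TV^p(z)$, so $\Delta_q(\theta^*)=0$. The subgradient inequality gives $0\ge d(q,z)+\langle\zeta_q,\theta^*-\hat\theta\rangle$. Hence $\mathbf E_{t,h}\,g_h(q)\ge d_h(q)^2$, and Lemma 3 applies to $q$.

Let $p=p_t$ and suppose $\kappa_h(q)>0$, that is, $\tau^q\le\tau^p$ at $z$. Using the definitions of $d_h(p)$ and $d_h(q)$, and then validity, we have at $z$

$$F^pV^p\le\hat\theta_p+\tau^p+d_h(p),\qquad\hat\theta_p\le F^qV^p+\tau^q+d_h(q)\le\mathcal TV^p+2\tau^q+d_h(q).$$

It follows that $F^pV^p-3\tau^p\le\mathcal TV^p+d_h(p)+d_h(q)$. The right side is nonnegative, so it also bounds the clipped value $Q^p$. Therefore $e_{t,h}(q)=0$.

Now (5) and (3) give $\sum_t(v_t(q)-G_t)\le R$. Validity also gives $F^qV^q-3\tau^q\ge\mathcal TV^q-4\tau^q$, so Lemma 4 completes the proof. ∎

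### A.3 The Proof of Theorem 3

*The algorithm.* Given $(f,\tau)$, a step $h$, and $(f',\tau')\in\mathcal G\times\mathcal E$, define on the triples of step $h$ the test function

$$w=(f_h-\tau-f'-\tau')_+\in[0,2].$$

For a past episode $j$, let $z_j$ be its triple at step $h$. Let $y_j$ be the reward at that step plus the value of $V^{f,\tau}$ at the next state. Call $(f,\tau)$ *admissible* in episode $t$ if, for all $h,f',\tau'$,

$$\sum_{j<t}w(z_j)\big(f_h(z_j)-\tau(z_j)-y_j\big)\le\tfrac14\sum_{j<t}w(z_j)^2+2\Lambda' .$$

The pair $(0,\tau)$ is always admissible. Run Algorithm 1 with $\mathcal P=\mathcal E$, levels $\ell(\tau,z)=\tau(z)$, $d=g=0$, and $\rho=(H\Lambda'/(DLT))^{1/4}$. Candidate $\tau$ uses $Q^{f,\tau}$ for an admissible $f$ with the largest prediction.

*Concentration.* Each test is determined by $(h,f_h,f_{h+1},f',\tau,\tau')$, so there are at most $H|\mathcal G|^3|\mathcal E|^2$ tests. For each one, apply Lemma 1(i) with $\theta=1/2$ and both signs. For all $t$, this gives

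$$\Big|\sum_{j<t}w(z_j)\big(y_j-\mathcal TV^{f,\tau}(z_j)\big)\Big|\le\tfrac14\sum_{j<t}w(z_j)^2+2\Lambda'. \tag{10}$$

Below we also apply Lemma 1(iii) once per test, Lemma 1(ii) once, and Lemma 3 with $\Lambda'$ in place of $\Lambda$. The total failure probability is at most $\alpha$. It suffices to treat one fixed pair $(\tau^*,\pi)$, with $\tau^*$ complete, that maximizes $J(\pi)-4\mathbf E^\pi\sum_h\tau^*(z_h)$.

*The prediction of $\tau^*$.* Using completeness, choose $f^*_H,\dots,f_1^*$ in turn so that $|f^*-\mathcal TV^{f^*,\tau^*}|\le\tau^*$. By (10), the pair $(f^*,\tau^*)$ is always admissible. Lemma 4 then gives

$$v_t(\tau^*)\ge J(\pi)-4\,\mathbf E^\pi\sum_h\tau^*(z_h). \tag{11}$$

*The excess charge.* Let $(f,\tau)$ be the pair played in episode $t$. At each step, take $\tau'=\tau^*$ and let $f'$ be the approximation of $\mathcal TV^{f,\tau}$ supplied by completeness. Denote the resulting test function, on all steps together, by $w_t$.

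Where $\tau^*\le\tau$, we have

$$f-3\tau\le w_t+f'+\tau^*-2\tau\le w_t+\mathcal TV^{f,\tau}.$$

The right side is nonnegative, so it also bounds $Q^{f,\tau}$. Hence $e_{t,h}(\tau^*)\le w_t(z_h)$.

Where $w_t>0$, we have $f-\tau-\mathcal TV^{f,\tau}\ge w_t$. Admissibility and (10) then give $\sum_{j<t}w_t(z_j)^2\le8\Lambda'$ at each step. Let $\nu_j$ be the visitation probabilities of the policy played in episode $j$, and let $n_t=\sum_{j<t}\nu_j$. Lemma 1(iii) with $m=4$, summed over steps, yields

$$\sum_zn_t(z)w_t(z)^2\le24H\Lambda' .$$

We finish with the coverability argument of [11]. Put $\nu^*(z)=\max_\pi\nu^\pi(z)$, so that $\sum_z\nu^*(z)\le D$, and omit unreachable triples. For each $z$, the episodes with $n_t(z)<\nu^*(z)$ have $\sum_t\nu_t(z)\le2\nu^*(z)$. Over the remaining episodes, $x\le2\ln(1+x)$ on $[0,1]$ gives $\sum_t\nu_t(z)^2/n_t(z)\le2\nu^*(z)\ln T$. By Cauchy–Schwarz,

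$$\sum_{t,z}\nu_t(z)w_t(z)\le4D+\sqrt{2DL}\,\sqrt{24H\Lambda'T}.$$

Lemma 1(ii) and $T\ge\max(D,\Lambda')$ now give $\sum_{t,h}e_{t,h}(\tau^*)=O(\sqrt{HDLT\Lambda'})$. Substituting into (5) and using (11) proves the theorem. ∎

### A.4 The Proof of Theorem 4

Treat probes as skipped episodes. Since $S\le c$ at the start of every episode, $\mu_t\in[0,1]$. For a safe or valid $q$, the excess charges vanish, so the right side of (5) is at most $R$ on every run.

Fix $n$, and let $K$ be the number of stages completed by the end of episode $n$. Let $U_k$ be the sum of $v_t(q)-v_t(p_t)$ over the non-probe episodes $t\le n$ of stage $k$.

Since $|b_t|\le1$, we have $(S+b_t)_+^2\le S^2+2Sb_t+1$. Summing within a stage gives $\sum\mu_tb_t\ge(S_{\rm end}^2-T)/(2c)$, where $S_{\rm end}$ is the last value of $S$ before any reset. Using $c=8R$ and $T\le R^2$ in (5),

$$2^{-k}U_k\le\tfrac{17}{16}R-\frac{S_{\rm end}^2}{16R}.$$

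Thus $U_k\le-\frac{47}{16}2^kR$ for $k<K$, and $U_K\le\frac{17}{16}2^KR$. If $K\ge1$, then $U_{K-1}\ge-T$ forces $2^K\le T$. In a probe, $v_t(q)\le v_t(p_t)$. Summing over all episodes,

$$\sum_{t\le n}\big(v_t(q)-v_t(p_t)\big)\le(3-2^K)R. \tag{12}$$

*Upper bound on the bias.* After a probe, the accumulated bias is at most 1. Over consecutive non-probe episodes within one stage, it increases by at most the final value of $S$, which is at most $c+1\le9R$. Counting from the last probe, or from the start if there is none,

$$\sum_{t\le n}b_t\le1+9R(K+1)\le10R\log_2(2T).$$

Adding the first of these bounds to (12) gives $\sum_{t\le n}(v_t(q)-G_t)\le(13+9K-2^K)R\le33R$.

*Lower bound on the bias.* Let $s\le n$ be the last time, possibly 0, at which the accumulated bias is nonnegative. If $s=n$ there is nothing to prove. Otherwise the accumulated bias is at least $-1$ at time $s+1$, and episodes $s+2,\dots,n$ are all probes. In a probe,

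$$b_t=\big(v_t(\hat q_t)-J_t(\pi^{\hat q_t})\big)+\big(J_t(\pi^{\hat q_t})-G_t\big).$$

By Lemma 1(i) and a union bound over starting times, the second terms sum to at least $-\sqrt{T\Lambda/2}$. Since $1+\sqrt{T\Lambda/2}\le R$, the claim follows. The total failure probability is at most $6\alpha/7$. ∎

### A.5 The Proof of Theorem 5

*(a)* First let $\beta\ge2$, with witnesses $q_1,\dots,q_\beta$ and features $x_1,\dots,x_\beta$. Put $\varepsilon=\frac18\sqrt{\beta/T}$. Take $\beta$ actions, where action $j$ has feature $x_j$. On action $j$, critic $i$ predicts $\frac12+\varepsilon$ if $i\le q_j(x_j)$, and $\frac12$ otherwise.

In instance $k$, rewards are Bernoulli, with mean $\frac12+\varepsilon$ on action $k$ and $\frac12$ on the others. Since $q_k(x_j)>q_j(x_j)$ for $j\ne k$, the rule $q_k$ is safe and predicts $\frac12+\varepsilon$.

We use the standard bandit argument [17]. Let $T_k$ count the plays of action $k$, and let instance 0 have all means $\frac12$. Pinsker's inequality and $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$ give

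$$\mathbf E_kT_k\le\mathbf E_0T_k+T\sqrt{2\varepsilon^2\,\mathbf E_0T_k}.$$

The average of the right side over $k$ is at most $T/\beta+T\sqrt2/8\le3T/4$. Some instance therefore has regret at least $\varepsilon T/4=\sqrt{\beta T}/32$.

If $\beta=1$, choose rules with $q(x)<q'(x)$ for some $x$, and put $\varepsilon=1/(8\sqrt T)$. One action pays $\frac12$ and is predicted exactly. A second action has feature $x$ and Bernoulli mean $\frac12\pm\varepsilon$. Critics $i\le q(x)$ predict $\frac12+\varepsilon$ for it, and the others predict 0. Then $q$ is safe under the plus sign, $q'$ is safe under the minus sign, and each predicts the optimal value. The two laws of the observations have divergence at most $16\varepsilon^2T=\frac14$, so their total variation distance is at most $\frac12$. The two regrets thus sum to at least $\varepsilon T/2$, and one of them is at least $\sqrt T/32$.

*(b)* Let $\mathcal X=\{x_1,\dots,x_n\}$, let $q_1,\dots,q_W$ be pairwise incomparable, and draw $k^*$ uniformly from $\{1,\dots,W\}$. The first action selects one of $W$ paths, and later actions have no effect. Position $j\le n$ of path $k$ has feature $x_j$. The agent passes this position if $q_{k^*}(x_j)\le q_k(x_j)$. Otherwise it moves to an absorbing state with no reward. Passing the last position pays 1. By incomparability, only path $k^*$ pays.

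The critics do not depend on $k^*$. They are exact at the first step. At position $j$ of path $k$, critic $i$ predicts the backup for passing if $i\le q_k(x_j)$, and 0 otherwise. Everywhere else they predict 0.

At such a position, the minimum over $i\le q_{k^*}(x_j)$ is nonzero only if the agent really passes, and then it is exact. So $q_{k^*}$ is safe and predicts 1.

Until path $k^*$ is tried, all returns are 0. The sequence of paths that the learner tries when all returns are 0 is independent of $k^*$. Hence $\mathbf P(G_t=1)\le t/W\le\frac12$, and some value of $k^*$ gives regret at least $T/2$.

*(c)* Modify the construction in (b) so that every position is passed. Let the final reward be 1 on path $k^*$ and $\frac12$ on the other paths, and let the critics use final reward $\frac12$ on every path. No critic overestimates, so every rule is safe.

By incomparability, $q_k$ predicts $\frac12$ on path $k$ and 0 on the others. Hence $J(\pi^{q_{k^*}})=1$. Until path $k^*$ is tried, the trajectories reveal only that the paths tried so far differ from $k^*$. Thus $\mathbf EG_t\le\frac12+\frac t{2W}\le\frac34$, and some value of $k^*$ gives regret at least $T/4$. ∎
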